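\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\renewenvironment{proof}{{\bfseries Proof:}}{\hfill\rule{2mm}{2mm}\medbreak}

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\title{\LARGE\bf Deterministic Tests for Generic Identifiability of Separable
Networks:\\ A Classification by the Numbers of Excitations and Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to decide, from the graph and without random choices, whether the
unknown edges of a partially excited and measured network are generically
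identifiable, all edge values being independent scalars. For separable networks
with as many unknown edges as input-output pairs, Legat and Hendrickx gave a
criterion based on signed counts of paths and asked for an efficient test.

For separable networks with at most two excitations or at most two measurements,
we replace their criterion by a sign-free max-routing min-cut theorem. It allows
any number of unknown edges and can be checked in polynomial time. For each fixed
number of unknown edges, we give a deterministic polynomial-time test of generic
local identifiability for every topology; on separable networks it decides
generic global identifiability. With three excitations and unboundedly many
measurements, the separable problem is at least as hard as identity testing for
arithmetic formulas. These results cover every choice of bounds on the numbers of
excitations and measurements of a separable network.
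\end{abstract}

\section{INTRODUCTION}

A dynamical network is a directed graph whose edges carry linear time-invariant
transfer functions. Some of its nodes are excited, some are measured, and one
wishes to recover the transfer functions that are not known in advance. This
paper asks how efficiently the possibility of doing so can be read from the graph.

\subsection{Problem Statement}

The $n$ node signals $w$, the excitations $r$ and the measurements $y$ obey
\begin{equation}\label{eq:model}
w=Gw+Br,\qquad y=Cw .
\end{equation}
Here $B$ selects a set $\cB$ of $n_B$ excited nodes, and $C$ a set $\cC$ of $n_C$
measured nodes. The entry $G_{ij}$ may be nonzero only if $(j,i)$ is an edge of a
given directed graph $\cG$. Of these edges, $m$ are unknown. An unknown edge
$\alpha$ has tail $t(\alpha)$ and head $h(\alpha)$.

Write $T=T(G)=(I-G)^{-1}$. Given $\cG$, $\cB$, $\cC$ and the list of unknown
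edges, we want to decide whether $CTB$ and the known entries of $G$ generically
determine the unknown ones.

\subsection{State of the Art}

When every node is excited or every node is measured, generic identifiability is
governed by vertex-disjoint paths \cite{HGB}; see also \cite{WVD}. Outside this
case, there are conditions for particular topologies \cite{BGH}, necessary
conditions \cite{CSLV}, and algebraic tests \cite{HGA}.

Legat and Hendrickx reduced generic local identifiability to the rank of a matrix
$K$, which they test at a random point \cite{LH20}. They then gave separate
necessary and sufficient path conditions for a decoupled version of the problem
\cite{LH21}; see also \cite{Legat}. Hansson has since shown that generic local
identifiability does not imply generic global identifiability \cite{Hansson}.

The closest work to ours is \cite{LH23}. It introduces separable networks, on
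which the two notions agree. Its main theorem assumes $m=n_Bn_C$ and expands
$\det K$ over collections of paths: the network is generically identifiable
exactly when, for some monomial, the signed number of collections producing it is
nonzero. There may be exponentially many monomials, or infinitely many if the
graph has cycles, and the existence of an efficient test is left open there.

We treat this question for all bounds on $n_B$ and $n_C$. For separable networks
with $\min(n_B,n_C)\le2$, Theorem~\ref{thm:two} removes the signs and the
assumption $m=n_Bn_C$. It expresses the generic rank of $K$ both as a maximum
routing and as a minimum cut. For fixed $m$, Theorem~\ref{thm:fixed} gives a
deterministic polynomial-time test of generic local identifiability, with no
restriction on cycles and without separability. In all the cases that remain,
Theorem~\ref{thm:three} shows that such a test for separable networks would also
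test identities of arithmetic formulas. No deterministic polynomial-time algorithm
is known for that problem; see \cite{KI} for its relation to lower bounds.

We build on several earlier ideas. The two-excitation case rests on the minimax
theorem of Iwata and Murota \cite{IM} and on the matchings and algorithm of Hirai
and Iwamasa \cite{HI}. Our pairing of walks is a form of the uncrossing used for
Temperley--Lieb immanants \cite{RS}. For fixed $m$ we adapt the irrelevant-vertex
method \cite{GM13} to transfer matrices, using the directed grid theorem
\cite{KK}, the recursion of \cite{JRST}, and pruning in the style of \cite{RazS}.
Graph tests for some particular low-degree relations between transfer functions of
acyclic networks appear in network coding \cite{Meng,Han}. The hardness proof uses
von Staudt's ruler constructions \cite{Staudt}.

\subsection{Framework}

\noindent\textbf{Assumptions:} As in \cite{LH23}, we work at one frequency, so $G$
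is a complex matrix with $I-G$ invertible, and we make no use of noise. The graph
has no self-loops. Paths and cycles are directed and simple, a single node counts
as a path, and walks may repeat nodes and edges.

\medskip
\noindent\textbf{Genericity:} The values of all edges, known or unknown, are
independent parameters. A statement is \emph{generic} if it holds outside a proper
algebraic subset of these values. A bound on the spectral radius of $G$ leaves a
nonempty open set of values and so does not affect generic ranks.

\medskip
\noindent The three settings we consider are:
\begin{itemize}
\item separable networks with $\min(n_B,n_C)\le2$ and any $m$
(Section~\ref{sec:two});
\item arbitrary networks with fixed $m$ and any $n_B,n_C$
(Section~\ref{sec:fixed});
\item separable networks with $n_B=3$ and unbounded $n_C$
(Section~\ref{sec:three}).
\end{itemize}

\section{IDENTIFIABILITY}

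\begin{definition}
A network is \emph{globally identifiable} at $G$ if no other matrix $\tilde G$ on
the same graph, with the same known entries, satisfies $CT(\tilde G)B=CT(G)B$. It
is \emph{locally identifiable} at $G$ if no such $\tilde G$ exists in some
neighborhood of $G$.
\end{definition}

\medskip
Let $T_{Y,X}$ be the submatrix of $T$ with rows $Y$ and columns $X$. Let $K$ be
the $n_Bn_C\times m$ matrix whose column $\alpha$ lists the entries of
\begin{equation}\label{eq:K}
T_{\cC,h(\alpha)}\,T_{t(\alpha),\cB}.
\end{equation}

\begin{theorem}\label{thm:K}
(\cite{LH20,LH21}) A network is generically locally identifiable if and only if
$K$ has generic rank $m$.
\end{theorem}

\medskip
Reversing all edges and exchanging $\cB$ with $\cC$ transposes \eqref{eq:K}, so it
preserves this rank.

Let $b(X,Y)$ be the largest number of vertex-disjoint paths from $X$ to $Y$, with
a subscript when the graph is not $\cG$. By Menger's theorem, it is also the least
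size of a node set meeting all paths from $X$ to $Y$.

\medskip
\begin{lemma}\label{lem:paths}
(\cite{vdW,HGB}) The generic rank of $T_{Y,X}$ is $b(X,Y)$.
\end{lemma}

\section{SEPARABLE NETWORKS}

\begin{definition}
(\cite{LH23}) A network is \emph{separable} if its nodes split into
$\cV_B\supseteq\cB$ and $\cV_C\supseteq\cC$ so that the unknown edges are exactly
the edges from $\cV_B$ to $\cV_C$, and no edge goes from $\cV_C$ to $\cV_B$.
\end{definition}

\medskip
In such a network $CTB$ is linear in the unknown entries, with matrix $K$. Local
and global identifiability are therefore both equivalent to $\ker K=0$
\cite{LH23}.

The vector $u_\alpha=(T_{t(\alpha),\cB})^\top\in\mathbb C^{n_B}$ depends only on
the edges inside $\cV_B$. Consider the equations
\begin{equation}\label{eq:sys}
z_i-\sum_{j\in\cV_C}G_{ij}z_j-\sum_{h(\alpha)=i}\delta_\alpha u_\alpha=0,
\qquad i\in\cV_C,
\end{equation}
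in which $z_j=0$ for $j\in\cC$. The unknowns are the scalars $\delta_\alpha$ and
the vectors $z_j\in\mathbb C^{n_B}$, $j\in\cV_C\setminus\cC$. Let $M$ be the
matrix of this system.

\medskip
\begin{lemma}\label{lem:M}
In a separable network, the map $(\delta,z)\mapsto\delta$ is an isomorphism from
$\ker M$ onto $\ker K$.
\end{lemma}

\medskip
\begin{proof}
Without the constraint on $\cC$, each $\delta$ gives a unique solution
$z_i=\sum_\alpha\delta_\alpha T_{i,h(\alpha)}u_\alpha$ of \eqref{eq:sys}. It
vanishes on $\cC$ exactly when $K\delta=0$.
\end{proof}

\section{COMBINATORIAL CHARACTERIZATION FOR TWO EXCITATIONS}\label{sec:two}

In this section the network is separable and $n_B=2$. A single excitation is
covered by adding an isolated excited node, and $n_C\le2$ by reversing the edges.

Call an unknown edge \emph{live} if its tail is reachable from $\cB$. Two live
edges $\alpha,\beta$ have the same \emph{color} if
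$b(\cB,\{t(\alpha),t(\beta)\})=1$. By Lemma~\ref{lem:paths}, live edges are those
with $u_\alpha$ generically nonzero, and colors are the classes of parallel
vectors $u_\alpha$. Number the colors $1,\dots,N$. Write $c(\alpha)$ for the color
of $\alpha$, with $c(\alpha)=\bot$ if $\alpha$ is not live.

\medskip
\begin{definition}\label{def:routing}
A \emph{routing} of a set $F$ of live edges consists of one walk for each
$\alpha\in F$, starting with the edge $\alpha$ and ending at the first measured
node it meets. Every node of $\cV_C$ must be visited at most twice in total.

Starting from $\alpha$, move forward along its walk. On reaching a twice-visited
node while moving forward, turn back along the other arrival at that node. On
reaching one while moving backward, go forward along the other departure. The
motion ends at a measured node visited once, or by running backward through an
edge $\beta\in F$. In the latter case $\alpha$ and $\beta$ are \emph{partners}.
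The routing is \emph{proper} if partners always have different colors.
\end{definition}

\medskip
\begin{definition}
Order the labels $\bot,1,\dots,N,\top$ so that $\bot$ is least, $\top$ is greatest
and the colors are incomparable. Give them heights $|\bot|=0$, $|c|=1$ for a color
$c$, and $|\top|=2$. A \emph{cut} is a labeling $\ell$ of $\cV_C$ that equals
$\bot$ on $\cC$. Let $\ell^+(i)$ be the least upper bound of $\ell(i)$, of
$\ell(j)$ over the known edges $(j,i)$, and of $c(\alpha)$ over the unknown edges
with head $i$. The \emph{capacity} of $\ell$ is
\[
\sum_{i\in\cV_C}\bigl(|\ell^+(i)|-|\ell(i)|\bigr).
\]
\end{definition}

We use the following known result. Blocks with one column reduce to $2\times2$
blocks by adding a zero column.

\medskip
\begin{lemma}\label{lem:IM}
(\cite{IM}; \cite[Thm.~1.1, Cor.~2.2]{HI}) Let $A=(x_{ab}A_{ab})$ be a block
matrix, where the $A_{ab}$ are $2\times2$ or $2\times1$ matrices over a field
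$\mathbb F$ and the $x_{ab}$ are distinct indeterminates. Then
\[
\dim\ker A=\max\Bigl[\sum_b\dim W_b-\sum_a\dim\sum_bA_{ab}W_b\Bigr],
\]
where $W_b$ ranges over the $\mathbb F$-subspaces of the domain of block column
$b$. The rank of $A$ can be computed deterministically with polynomially many
field operations.
\end{lemma}

\medskip
\begin{theorem}\label{thm:two}
In a separable network with $n_B\le2$, the following numbers are equal:
\begin{itemize}
\item[(i)] the generic rank of $K$;
\item[(ii)] the largest size of a set of live edges that has a proper routing;
\item[(iii)] the least capacity of a cut.
\end{itemize}
Their common value is computable in deterministic polynomial time. The network is
generically globally identifiable if and only if this value is $m$.
\end{theorem}

\medskip
\begin{proof}
Let $\mathbb F$ be the field of rational functions in the edges inside $\cV_B$.
Form a bipartite graph with a row vertex $i^r$ for each $i\in\cV_C$ on one side.
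On the other side put a column vertex $j^c$ for each $j\in\cV_C\setminus\cC$ and a
vertex for each unknown edge. Join $j^c$ to $i^r$ for every known edge $(j,i)$,
join $\alpha$ to $h(\alpha)^r$, and add the \emph{diagonal} edges $i^ci^r$.

These edges index the blocks of $M$, each a scalar times $I_2$ or $u_\alpha$.
Multiply each block row and each column $\alpha$ by a new indeterminate. The
scalars become algebraically independent over $\mathbb F$, so we may treat them as
distinct indeterminates.

\emph{Routings.} Let $M_F$ be $M$ without the columns $\alpha\notin F$. By
Lemma~\ref{lem:M}, the equality (i)$=$(ii) follows if, for sets $F$ of live edges,
$M_F$ is injective exactly when $F$ has a proper routing.

Call a multiset of edges of the bipartite graph a \emph{cover} of $F$ if its
degree is $1$ at each $\alpha\in F$, $0$ at the other unknown edges, $2$ at $i^c$
and $i^r$ for unmeasured $i$, and at most $2$ at measured rows. Its components are
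paths and cycles, a doubled edge counting as a cycle.

A routing gives a cover: take its edges with multiplicity, and take $i^ci^r$ with
multiplicity $2$ minus the number of visits to $i$. The motion of
Definition~\ref{def:routing} traces the component of $\alpha$. Thus partners are
the pairs of unknown edges joined by a path of the cover.

Conversely, the nondiagonal edges of a cover enter and leave each unmeasured node
of $\cV_C$ equally often, enter each node at most twice, and leave no measured
node. They split into walks from $F$ to $\cC$ and closed walks. Splice closed walks
into the former as long as one shares a node with them, and discard those that
remain. This gives a routing whose partners are the pairs joined by the cover.

Now keep only the indeterminates of a cover, setting the others to zero. Then
$M_F$ splits along the components.
\begin{itemize}
\item A component without a vertex of $F$ is a cycle or a path between rows. It
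has a matching covering its column vertices. Keeping only this matching shows that
its block is injective.
\item On a path from $\alpha$ to a row, eliminating the $z_j$ in order leaves
$\delta_\alpha u_\alpha=0$. Its block is injective.
\item On a path from $\alpha$ to $\beta$, the same elimination leaves
$a\delta_\alpha u_\alpha+a'\delta_\beta u_\beta=0$ with $aa'\ne0$. Its block is
injective if and only if $c(\alpha)\ne c(\beta)$.
\end{itemize}
Hence a proper routing makes $M_F$ injective.

Suppose next that $M_F$ is injective. The rows of the unmeasured nodes are
independent, as the diagonal edges show, so some nonzero maximal minor contains
them all. The exponents of any monomial occurring in this minor form a cover.
Keeping only the indeterminates of this cover leaves the minor nonzero. By the list
above, the corresponding routing is proper.

\emph{Cuts.} Apply Lemma~\ref{lem:IM} to $M$. A column $\alpha$ meets only one
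block row, so taking its whole domain never lowers the quantity to be maximized.
With Lemma~\ref{lem:M}, the generic rank of $K$ is therefore
\begin{equation}\label{eq:sub}
\min\sum_{i\in\cV_C}\bigl(\dim W_i^+-\dim W_i\bigr).
\end{equation}
Here $W_i\subseteq\mathbb F^2$, $W_i=0$ on $\cC$, and $W_i^+$ is the sum of $W_i$,
the $W_j$ for known edges $(j,i)$, and the $\mathbb Fu_\alpha$ with $h(\alpha)=i$.

Suppose a minimizer uses a line $\lambda$ that is not of the form
$\mathbb Fu_\alpha$. Replace all its occurrences by $0$, or all by $\mathbb F^2$,
and average over these two choices. Each $\dim W_i$ is unchanged on average. If
$\lambda$ is the only nonzero subspace among the summands of $W_i^+$, the same
holds for $\dim W_i^+$. If $\lambda$ occurs with a different nonzero summand, then
$\dim W_i^+$ was already $2$ and cannot grow. So one of the two choices is again a
minimizer. Repeating this leaves only $0$, $\mathbb F^2$ and the lines of the
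colors, and \eqref{eq:sub} becomes (iii).

\emph{Algorithm.} The last argument gives $\dim\ker M=m-\text{(iii)}$ over any
field, for any vectors $u_\alpha$ with the same zero and parallelism pattern.
Compute the colors by maximum flows and choose a prime $p$ with $N<p\le2N+2$. Put
$u_\alpha=(1,c(\alpha))^\top\in\mathbb F_p^2$ for live edges and $u_\alpha=0$
otherwise. Then run the algorithm of Lemma~\ref{lem:IM}.
\end{proof}

For example, let $\cV_B$ consist of two excited nodes and a node fed by both,
giving three colors. For $a=1,2,3$, send unknown edges of color $a$ to nodes $x_a$
and $x_a'$, and add known edges $(x_a',x_a)$ and $(x_a',x_0)$. Connect each of
$x_0,\dots,x_3$ to each of three measured nodes. Then $m=n_Bn_C=6$, and every set
$F$ of unknown edges passes the count $|F|\le b(\cB,t(F))\,b(h(F),\cC)$. Yet
labeling $x_a'$ by $a$ and all other nodes by $\bot$ gives a cut of capacity $5$,
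so the network is not identifiable.

The theorem also decides whether a single edge $\alpha$ is identifiable: this
holds exactly when deleting its column lowers the generic rank of $K$.

\section{A FIXED NUMBER OF UNKNOWN EDGES}\label{sec:fixed}

We now allow any network. A maximal minor of $K$ is a polynomial of degree $2m$ in
a few entries of $T$, so we look for an identity test for such polynomials.

Fix $d\ge1$ and node sets $X,Y$ with at most $d$ nodes each. Let $\cT(\cG)$ be the
Zariski closure of the set of matrices $T_{Y,X}$ realized on $\cG$. Deleting a node
outside $X\cup Y$ can only shrink $\cT(\cG)$. We shall show that either some node
can be deleted without changing it, or the graph has small separators and admits a
recursive test.

\subsection{Walls and Separators}

\begin{definition}
A \emph{wall of order $g$} consists of disjoint cycles $\Gamma_1,\dots,\Gamma_g$
and disjoint paths $P_1,\dots,P_{2g}$ such that each $P_k\cap\Gamma_a$ is a
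nonempty subpath of both. Along $\Gamma_a$, these subpaths come in the cyclic
order of $k$. Along $P_k$, they come in increasing order of $a$ for odd $k$, and
in decreasing order for even $k$.

A graph \emph{has $\omega$-separators} if for every node set $Z$ there is a set
$S$ of at most $\omega$ nodes such that each strong component of $\cG-S$ contains
at most $|Z|/2$ nodes of $Z$.
\end{definition}

\medskip
\begin{theorem}\label{thm:grid}
(Directed grid theorem \cite{KK}) For each $g$ there are an integer $\omega$ and a
deterministic polynomial-time algorithm that either finds a wall of order $g$ in
$\cG$, or correctly reports that $\cG$ has $\omega$-separators.
\end{theorem}

\medskip
The usual statement \cite[Thm.~2.20]{CLMS} returns a cylindrical grid as a
butterfly minor, or an arboreal decomposition of bounded width. A cylindrical grid
is a wall, and undoing a butterfly contraction turns a wall into a wall. Bounded
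width gives the separators by \cite[Prop.~2.12, Lemma~2.18]{CLMS}.

\subsection{Deleting a Node}

A \emph{relay} is a triple $(I,Q,O)$ of nonempty node sets such that every
$j\in I$ is joined to every $i\in O$ by a path whose interior is nonempty and lies
in $Q$. The next lemma shows that enough well-connected relays can imitate
everything that happens between two separators.

\medskip
\begin{lemma}\label{lem:relay}
Let $(I_l,Q_l,O_l)$, $l=1,\dots,d^2$, be relays with pairwise disjoint sets $Q_l$.
Let $Q$ contain all the $Q_l$ and avoid all the $I_l$ and $O_l$. Let $S^-,S^+$ be
node sets avoiding $Q$ such that
\begin{itemize}
\item[(a)] $S^-$ meets all paths from $X$ to $Q$, and $S^+$ meets all paths from
$Q$ to $Y$;
\item[(b)] $b_{\cG-Q}(X,I_l)\ge|S^-|$ and $b_{\cG-Q}(O_l,Y)\ge|S^+|$ for all $l$.
\end{itemize}
Then every $x\in Q\setminus\bigcup_lQ_l$ lies outside $X\cup Y$ and satisfies
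$\cT(\cG-x)=\cT(\cG)$.
\end{lemma}

\medskip
\begin{proof}
By (a), $Q$ avoids $X\cup Y$. Let $J$ consist of $Q$ and its in-neighbors, and $L$
of $Q$ and its out-neighbors. Since $S^\pm$ avoid $Q$, the set $S^-$ meets all
paths from $X$ to $J$, and $S^+$ meets all paths from $L$ to $Y$.

Write a generic $G$ as $G_0+\Delta$, where $\Delta$ holds the edges incident with
$Q$. Put $T^0=T(G_0)$ and
\[
\Pi=\operatorname{span}\{T^0_{Y,i}\,T^0_{j,X}: i\in L,\ j\in J\}.
\]
By Lemma~\ref{lem:paths}, the rows $T^0_{j,X}$, $j\in J$, span a space of dimension
at most $|S^-|$. By (b), those with $j\in I_l$ already span it. The same holds for
the columns $T^0_{Y,i}$ and $O_l$. So, for each $l$, the products with $j\in I_l$
and $i\in O_l$ span $\Pi$.

The matrix $\Delta$ is supported on rows $L$ and columns $J$. The identity
\[
T(G)=T^0+T^0\bigl(\Delta+\Delta T(G)\Delta\bigr)T^0
\]
therefore gives
\begin{equation}\label{eq:affine}
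T(G_0+\Delta)_{Y,X}\in T^0_{Y,X}+\Pi
\end{equation}
for every value of $\Delta$ for which the inverse exists.

As $\dim\Pi\le d^2$, we can successively choose $j_l\in I_l$ and $i_l\in O_l$, for
$l\le\dim\Pi$, so that the products $T^0_{Y,i_l}T^0_{j_l,X}$ form a basis of
$\Pi$. Take a path from $j_l$ to $i_l$ through $Q_l$. Give its first edge the value
$\varepsilon_l$ and its other edges the value $1$. Set all remaining edges incident
with $Q$ to zero, and keep $G_0$. These matrices do not use $x$.

At $\varepsilon=0$ the transfer matrix from $X$ to $Y$ is $T^0_{Y,X}$, and its
derivative in $\varepsilon_l$ is $T^0_{Y,i_l}T^0_{j_l,X}$. By \eqref{eq:affine} and
the inverse function theorem, these transfer matrices fill a nonempty open subset
of $T^0_{Y,X}+\Pi$. Hence $\cT(\cG-x)$ contains this whole affine space, and with
it $T(G)_{Y,X}$. Since $G$ was generic, $\cT(\cG)\subseteq\cT(\cG-x)$.
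\end{proof}

A wall contains many relays. The difficulty is condition (b), because paths from
$X$ and to $Y$ may cross the wall in any manner.

\medskip
\begin{lemma}\label{lem:wall}
For fixed $d$, given a wall of order $g=12d^3$, one can find in deterministic
polynomial time a node $x\notin X\cup Y$ with $\cT(\cG-x)=\cT(\cG)$.
\end{lemma}

\medskip
\begin{proof}
\emph{The relays.} For $a>d$, let $Q^a$ be the arc of $\Gamma_a$ from
$P_1\cap\Gamma_a$ through $P_{4d^3+1}\cap\Gamma_a$. Divide the indices
$1,\dots,4d^3$ into $d^2$ consecutive blocks of length $4d$. Let $Q^a_l$ be the
subarc from the first through the last intersection of block $l$.

For each of the $d$ odd indices $k$ in the first half of block $l$, put into
$I^a_l$ the node of $P_k$ just before $\Gamma_a$. For each of the $d$ even indices
$k$ in its second half, put into $O^a_l$ the node of $P_k$ just after $\Gamma_a$.
Each $(I^a_l,Q^a_l,O^a_l)$ is a relay, and $I^a_l,O^a_l$ avoid $\Gamma_a$. The
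nodes of $P_{4d^3+1}\cap\Gamma_a$ lie in $Q^a$ but in no $Q^a_l$.

More than $d$ odd paths and more than $d$ even paths avoid all the $Q^a$. Any set
of at most $d$ nodes misses one of each kind. Consequently:
\begin{itemize}
\item[($*$)] If $|S|\le d$, the cycles of the wall that avoid $S$ are mutually
reachable in $\cG-S$. Those other than $\Gamma_a$ are mutually reachable in
$\cG-S-Q^a$.
\end{itemize}

\emph{Condition (a).} Call $S$ an \emph{in-cut} if some cycle of the wall avoids
$S$ and is unreachable from $X$ in $\cG-S$. The set $X$ is an in-cut. Let $S^-$ be
a smallest one, of size $\rho\le d$. By ($*$), $S^-$ separates $X$ from every cycle
of the wall that it avoids. Define $S^+$ in the same way for paths to $Y$.

Call $a>d$ a \emph{candidate} if $\Gamma_a$ avoids $S^-\cup S^+$. There are at
least $g-3d\ge4d(d+1)$ candidates. For each of them, $Q^a$ satisfies (a) and avoids
$X\cup Y$.

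\emph{Condition (b).} Call a candidate $a$ \emph{bad} if
$b_{\cG-Q^a}(X,I^a_l)<\rho$ for some $l$. We claim that fewer than $2d(d+1)$
candidates are bad.

For bad $a$, choose a set $S_a$ of at most $\rho-1$ nodes separating $X$ from that
$I^a_l$ in $\cG-Q^a$. Let $R_a$ be the set reachable from $X$ in $\cG-Q^a-S_a$. One
of $\Gamma_1,\dots,\Gamma_d$ avoids $S_a$, and so does one of the $d$ odd paths
carrying $I^a_l$. This path leads from that cycle to $I^a_l$ before meeting
$\Gamma_a$, so the cycle avoids $R_a$. By ($*$), every cycle of the wall other than
$\Gamma_a$ that avoids $S_a$ also avoids $R_a$. Thus $R_a\cup S_a$ meets at most
$d-1$ cycles of the wall besides $\Gamma_a$.

Suppose the claim fails. On the bad candidates, draw an arrow from $a$ to
$a'\ne a$ if $R_a\cup S_a$ meets $\Gamma_{a'}$. Out-degrees are at most $d-1$, so
every nonempty subgraph has a vertex with at most $2d-2$ neighbors. A greedy choice
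yields a set $\mathcal A$ of $d+1$ bad candidates with
\begin{equation}\label{eq:apart}
(R_a\cup S_a)\cap\Gamma_{a'}=\emptyset\qquad(a\ne a'\text{ in }\mathcal A).
\end{equation}
For a node $i$, let $\mu(i)$ count the $a\in\mathcal A$ with $i\in R_a$, and
$\nu(i)$ those with $i\in S_a$. For $s=2,\dots,d+1$ put
\[
S^{(s)}=\{i:\mu(i)<s\le\mu(i)+\nu(i)\}.
\]
We show that every node reachable from $X$ in $\cG-S^{(s)}$ has $\mu\ge s$. On $X$
we have $\mu+\nu=d+1$, which settles the starting nodes. Let $(j,i)$ be an edge
with $\mu(j)\ge s$. For each $a\in\mathcal A$ with $j\in R_a$ we have
$i\in R_a\cup S_a\cup Q^a$. There are at least two such $a$, so \eqref{eq:apart}
and the disjointness of the cycles exclude $i\in Q^a$. Hence $\mu(i)+\nu(i)\ge s$,
and either $i\in S^{(s)}$ or $\mu(i)\ge s$.

On $\Gamma_a$, for $a\in\mathcal A$, equation \eqref{eq:apart} gives $\mu+\nu\le1$.
So each of the $d$ sets $S^{(s)}$ is an in-cut. A node $i$ lies in at most $\nu(i)$
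of them, whence
\[
d\rho\le\sum_s|S^{(s)}|\le\sum_{a\in\mathcal A}|S_a|\le(d+1)(\rho-1).
\]
This contradicts $\rho\le d$ and proves the claim.

The same argument with all edges reversed shows that fewer than $2d(d+1)$
candidates violate the second inequality of (b). Some candidate therefore satisfies
both, and Lemma~\ref{lem:relay} supplies $x$. The sets $S^\pm$ are found by trying
all sets of at most $d$ nodes, and (b) is checked by maximum flows.
\end{proof}

\subsection{The Test}

\begin{lemma}\label{lem:dp}
Fix $d$ and $\omega\ge1$. Let $\cG$ have $\omega$-separators, and let $\Phi$ be a
homogeneous integer polynomial of degree $d$ in the entries of $T_{Y,X}$. One can
decide in deterministic polynomial time whether $\Phi$ vanishes on $\cT(\cG)$.
\end{lemma}

\medskip
\begin{proof}
We test the polynomial $\psi(G)=\det(I-G)^d\,\Phi(T_{Y,X})$, a linear combination
of products of $d$ cofactors of $I-G$.

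For a node set $A$, let $\cF_A$ be the span of the polynomials obtained from $\psi$
by assigning values to the rows of $G$ outside $A$. A \emph{test set} for $A$ is a
finite set of values of the rows in $A$ on which no nonzero member of $\cF_A$
vanishes everywhere. A test set for the set of all nodes solves the problem. We
build one by three operations.

\emph{Single nodes.} The degree of $\psi$ in one row is at most $d$. The nonnegative
integer vectors with sum at most $d$, an interpolation set for this degree, thus
form a test set. Its size is at most $(n+1)^d$.

\emph{Products.} If $H,H'$ are test sets for disjoint sets $A,A'$, then
$H\times H'$ is one for $A\cup A'$. Indeed, let $f\in\cF_{A\cup A'}$ vanish on it.
For $\eta\in H$, the polynomial $f(\eta,\cdot)$ lies in $\cF_{A'}$ and so is zero.
Then every $f(\cdot,\eta')$ lies in $\cF_A$ and vanishes on $H$. Hence $f=0$.

\emph{Pruning.} Call $A$ \emph{narrow} if some set of at most $3\omega+3$ nodes
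outside $A$ meets every walk that leaves $A$ and returns to it. We show that a test
set for a narrow set can be reduced to size $n^{O(d\omega)}$.

The off-diagonal factors of a nonzero Leibniz term of a cofactor form one path and
some cycles, all disjoint. At most $3\omega+4$ of their edges enter $A$, since each
entry, except possibly the first on the path, ends a separate excursion outside
$A$. Expand the cofactor along its rows in $A$. Only minors with at most
$3\omega+4$ columns outside $A$ contribute. Their row set is $A$ less at most one
node, so they omit at most $3\omega+5$ columns of $A$. There are $n^{O(\omega)}$
such minors, and $\cF_A$ lies in the span of their $d$-fold products.

Evaluate all these products at each point of the test set. Keep a subset of points
whose evaluation vectors form a basis of the span of all of them. A member of
$\cF_A$ vanishing on this subset vanishes on the whole test set, as required.

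\emph{Recursion.} We follow the decomposition scheme of \cite{JRST}. Let $A$ be a
strong component of $\cG-Z$, with $|Z|\le2\omega+2$. Find a separator for $Z$ by
exhaustive search, and add one node of $A$ to it. This gives a set $S$ with
$|S|\le\omega+1$. Let $A_1,\dots,A_q$ be the strong components of $\cG[A]-S$, in
topological order.

Let $D$ be the strong component of $\cG-S$ containing $A_k$, and put
$Z_k=S\cup(Z\cap D)$. Then $|Z_k|\le2\omega+2$. The strong component of $\cG-Z_k$
containing $A_k$ lies in $D$, so it avoids $Z\cup S$. It therefore lies in
$A\setminus S$ and equals $A_k$. We may thus compute a test set for $A_k$
recursively from $(A_k,Z_k)$.

A walk between nodes of $A$ that avoids $Z$ stays in $A$. So $A$ is narrow. By the
topological order, each $A_1\cup\dots\cup A_k$ is narrow too, as witnessed by
$Z\cup S$. Multiply the test sets of $A_1,\dots,A_q$ in order, pruning after each
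step. Then multiply by the test sets of the at most $\omega+1$ nodes of $A\cap S$,
and prune again. This gives a test set for $A$.

Apply this to the strong components of $\cG$, with $Z=\emptyset$, and combine them
in topological order in the same way. Each call removes a node that no other call
removes, so there are at most $n$ calls. All test sets have size $n^{O(d\omega)}$
and entries in $\{0,\dots,d\}$. The exact arithmetic thus takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:fixed}
For each fixed $m$, generic local identifiability of an arbitrary network with $m$
unknown edges can be decided in deterministic polynomial time. On separable
networks, the same algorithm decides generic global identifiability.
\end{theorem}

\medskip
\begin{proof}
By Theorem~\ref{thm:K}, it suffices to test the at most $n^{2m}$ minors of $K$ of
order $m\ge1$. Fix one. Let $X$ consist of the excited nodes of its rows and the
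heads of the unknown edges. Let $Y$ consist of the measured nodes of its rows and
the tails of the unknown edges. With $d=2m$, we have $|X|,|Y|\le d$, and the minor
is a homogeneous polynomial $\Phi$ of degree $d$ in $T_{Y,X}$.

Run Theorem~\ref{thm:grid} with $g=12d^3$. Whenever it returns a wall, delete the
node given by Lemma~\ref{lem:wall} and repeat. After at most $n$ rounds we have a
graph with $\omega$-separators and the same variety $\cT$. Lemma~\ref{lem:dp} then
decides whether $\Phi$ vanishes on it.
\end{proof}

The exponent of the running time depends on $m$ through the grid theorem. We make
no claim of practical efficiency.

\section{THREE EXCITATIONS}\label{sec:three}

An \emph{arithmetic formula} is a binary tree with gates $+$ and $\times$ whose
leaves are variables or $\pm1$. \emph{Formula identity testing} asks whether it
computes the zero polynomial.

\medskip
\begin{theorem}\label{thm:three}
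From an arithmetic formula $f$, one can construct in polynomial time an acyclic
separable network with $n_B=3$ and $m=n_Bn_C$ that is generically globally
identifiable if and only if $f$ is not the zero polynomial.
\end{theorem}

\medskip
\begin{proof}
We view subspaces of $\mathbb C^3$ of dimensions one and two as points and lines of
the projective plane.

\emph{The excited part.} Take excited nodes $0,1,2$ with no incoming edges. Add a
node fed by $1$ and $2$, a node fed by $0$ and $1$, and one more node fed by $0$
and $1$ for each variable of $f$. Each node $j$ represents the point spanned by
$T_{j,\cB}$. Rescaling the three coordinates does not change $\dim\ker M$. After a
suitable rescaling, the represented points are the coordinate points
$E_0,E_1,E_2$ and
\[
D=[0:1:-1],\qquad U(1),\qquad U(\xi_1),\dots,U(\xi_s),
\]
where $U(a)=[1:a:0]$. The $\xi_k$ are algebraically independent, since each is a
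common factor times the ratio of the two edges entering its own node.

\emph{Ruler constructions.} Write $AA'$ for the line through two points. Put
$V(a)=[1:0:a]$, $R(a,b)=[1:a:b]$ and $W(b)=[0:b:-1]$. Direct calculation gives
\begin{align*}
V(a)&=U(a)D\cap E_0E_2,\\
R(a,b)&=U(a)E_2\cap V(b)E_1,\\
U(a+b)&=R(a,b)D\cap E_0E_1,\\
W(b)&=U(b)V(1)\cap E_1E_2,\\
U(ab)&=V(a)W(b)\cap E_0E_1,\\
U(-1)&=V(1)\bigl(E_0R(1,1)\cap E_1E_2\bigr)\cap E_0E_1 .
\end{align*}
For all $a,b$, every join here is of two distinct points and every intersection is
of two distinct lines. The constructions of $U(a+b)$ and $U(ab)$ use $U(a)$ and
$U(b)$ once each. So $U(f(\xi))$ is given by an expression tree of size linear in
that of $f$, whose leaves are represented points.

\emph{The measured part.} For each subtree, with value $L\subseteq\mathbb C^3$, we
build a subnetwork with an unmeasured output node $o$. The solutions of its
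equations \eqref{eq:sys} will correspond bijectively to the vectors $z_o\in L$,
whenever the known edges are nonzero.
\begin{itemize}
\item For a leaf, take a new node $o$ with one unknown edge from the node
representing the point.
\item For a join, take a new node $o$ with known edges from the two outputs
$o_1,o_2$. Then $z_o$ ranges bijectively over the direct sum $L_1\oplus L_2$.
\item For an intersection, take a new measured node with known edges from
$o_1,o_2$, and keep $o_1$ as output. The new equation makes $z_{o_2}$ a fixed
nonzero multiple of $z_{o_1}$, so $z_{o_1}$ ranges bijectively over $L_1\cap L_2$.
\end{itemize}
Apply the last rule once more, to $U(f(\xi))$ and the line $E_0E_2$. The network is
acyclic and separable, and $\ker M$ is isomorphic to $U(f(\xi))\cap E_0E_2$. This
subspace is zero exactly when $f(\xi)\ne0$, so Lemma~\ref{lem:M} gives the
equivalence.

By induction, in the tree for $U(f(\xi))$ the dimension of each subtree's value is
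its number of leaves minus three times its number of intersections. At the root
this number is $1$. The final step adds two leaves and one intersection, so
$m=3n_C$.
\end{proof}

We can now state the classification.

\medskip
\begin{theorem}\label{thm:main}
Fix $\bar n_B,\bar n_C\in\{1,2,\dots,\infty\}$. Consider the problem of deciding
generic global identifiability of separable networks with $n_B\le\bar n_B$ and
$n_C\le\bar n_C$.
\begin{itemize}
\item[(i)] If $\min(\bar n_B,\bar n_C)\le2$, or if both bounds are finite, it is
solvable in deterministic polynomial time.
\item[(ii)] Otherwise, formula identity testing reduces to it in polynomial time,
even on acyclic networks with $m=n_Bn_C$.
\end{itemize}
\end{theorem}

\medskip
\begin{proof}
If one bound is at most $2$, use Theorem~\ref{thm:two}. If both are finite, then
either $m>n_Bn_C$ and $K$ cannot have rank $m$, or $m$ is bounded and
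Theorem~\ref{thm:fixed} applies. In the remaining cases, one bound is infinite and
the other is at least $3$. Theorem~\ref{thm:three} then applies, after reversing
the edges if necessary.
\end{proof}

Part (ii) is an obstacle to deterministic tests only. The randomized test of
\cite{LH20} remains available in every case.

\section{CONCLUSION}

We started from the question, raised in \cite{LH23}, of whether the signed path
criterion for separable networks can be checked efficiently. With at most two
excitations or at most two measurements it can, and a proper routing or a small cut
certifies the answer. It can also be checked in polynomial time for every fixed
number of unknown edges, by a method that extends to local identifiability of all
networks. With three excitations and unboundedly many measurements, a deterministic
polynomial-time test would derandomize formula identity testing.

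Two questions remain open here. One is whether the exponent in
Theorem~\ref{thm:fixed} can be made independent of $m$. The other is whether
Theorem~\ref{thm:two} has a counterpart for non-separable networks with two
excitations and an arbitrary set of known edges.

\end{document}
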